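\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\var}{var}

\title{Exact laws and a sharp bound for waiting times\\
between extremes of max-stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependence between extremes at two sites can be measured by comparing two
waiting times: the time $V$ until a threshold is exceeded at the second site,
and the time $Z$ from the first exceedance at the first site to the next one
at the second. Johndrow and Wolpert found the law of $V$ in their max-stable
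velocity model. For $Z$ they gave an upper bound, which is guaranteed for only
one of the two orderings of the sites and becomes trivial as the sites move
apart.

We find the law of $Z$ for every time-stationary max-stable process with
locally bounded paths and right-continuous spectral functions, and prove that
$\P[Z>t]\le p(1-\log p)$, where $p=\P[V>t]$. This bound is best possible, even
within the Gaussian velocity model. When storms die out, $Z$ has the law of $V$
if and only if the past at the first site is independent of the future at the
second. Otherwise the ratio of the two tails tends to a limit below one,
although $Z$ can have the larger mean.

In the velocity model the law is explicit for every kernel. For that model we
also prove a Berry--Esseen bound of order $J^{-1/2}$ for the mean of $J$
successive waiting times taken from a single record. The constant depends
neither on the sites nor on the upper threshold.
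\end{abstract}

\section{Introduction}

Data on spatial extremes usually consist of long records of a process $Y(x,t)$
at a few sites $x$. One event, such as a storm, may produce extremes at two
sites at quite different times, so measures of dependence built from
simultaneous exceedances can miss it.

Johndrow and Wolpert \cite{JW} proposed to compare the law of the waiting time
$Z(x_1,x_2)$ between an exceedance at $x_1$ and the next at $x_2$ with the law
of the ordinary waiting time $V(x_2)$. To study this comparison they
introduced the max-stable velocity (MSV) process. Their Theorem 3.4 gives the
law of $V$ in that model. For two sites, their Theorem 3.10 bounds
$\P[|V(x_1)-V(x_2)|>t]$ by the probability that no single storm causes
exceedances at both sites, at its closest approach to each, during $[0,t]$.
Their Corollary 3.11 transfers the square root of this bound to at least one
of $Z(x_1,x_2)$ and $Z(x_2,x_1)$. Their Corollary 3.5 is a central limit
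theorem for mean waiting times, with a proof that treats the summands as
independent.

Here we replace the two-site bounds by exact formulas and by an optimal
inequality that holds for all sites and both orderings. Neither the law of $Z$
nor the inequality requires the MSV model. We then determine what the
comparison of $Z$ with $V$ detects: the two laws characterize independence,
while their means can be ordered either way under dependence. Finally, we prove
the central limit theorem for the waiting times that are actually extracted
from one record, with a rate that is uniform in the threshold as well as in
the sites.

Recall that $Y$ is (simple) max-stable if the maximum of $n$ independent copies
has the law of $nY$ for every $n$. Such processes are maxima over the points
of a Poisson process \cite{dH,GHV}, which Smith \cite{Smith} interpreted as
storms. Space-time models of this kind appear in \cite{DKS,HD,EKR}. Moving rain
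cells with exponential lifetimes were used earlier by Cox and Isham \cite{CI}.

Most other work on exceedance times is asymptotic or concerns one site. Ferro
and Segers \cite{FS} found the high-threshold law of interexceedance times in
a stationary sequence. Markovich \cite{Mar} computed first exceedance laws for
max-autoregressive and moving maximum sequences, and Sande \cite{Sande} proved
a central limit theorem for an estimator of the mean exceedance time. Forster
and Oesting \cite{FO} obtained high-threshold limits for space-time point
processes of exceedances. Our results hold at fixed thresholds. The closest
exact two-site results that we know outside \cite{JW} are those of Lawrance
and Lewis \cite{LL} on intervals in the bivariate delayed Poisson process,
where each event is a pair of instants.

Several ideas in the proofs are borrowed. Isolating one storm by the Mecke
formula is the approach of Dombry and Eyi-Minko \cite{DE} to conditional
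distributions. Our bound is a gamma tail, in the spirit of the gamma laws for
Poisson stopping sets \cite{MZ,Zuyev}. The rate $J^{-1/2}$ for a fixed
regenerative sequence is known \cite{Bol,GP}. What we add to it is a
regeneration scheme for exceedances with uniform estimates.

\section{Waiting times between exceedances}

\subsection{Basic quantities}
Fix sites $x_1,x_2$ and thresholds $y_1,y_2>0$. Following \cite{JW}, put
\begin{align*}
V_i=V(x_i)&:=\inf\{t>0:Y(x_i,t)>y_i\},\\
Z=Z(x_1,x_2)&:=\inf\{t>V_1:Y(x_2,t)>y_2\}-V_1,
\end{align*}
with $Z:=0$ if $V_1=\infty$. When $V_1$ and $V_2$ are finite, put
$Z^*:=|V_2-V_1|$. We write $p_i(t):=\P[V_i>t]$. The dependence measure
$\gamma_{\rm d}(x_1,x_2)$ of \cite{JW} is the distance, in a metric or
semimetric ${\rm d}$, between the laws of $Z$ and $V_2$.

\subsection{Waiting times from a single record}\label{sec:record}
The estimation procedure of \cite{JW} uses a lower threshold $\ul y>0$, such as
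the median, and an upper threshold $\bar y>\ul y$. We take them to be the same
at both sites. Starting from $\bar s_0(x)=0$, let
\[
\ul s_j(x):=\inf\{t>\bar s_{j-1}(x):Y(x,t)\le\ul y\},\qquad
\bar s_j(x):=\inf\{t>\ul s_j(x):Y(x,t)\ge\bar y\},
\]
and $v_j:=\bar s_j(x_2)-\ul s_j(x_2)$. We call the times $\bar s_j(x)$,
$j\ge1$, the \emph{events} at $x$.

To define the cross waiting times, use a clock that is off at time $0$. It
starts at the next event at $x_1$, stops at the next event at $x_2$, starts
again at the next event at $x_1$, and so on. Here ``next'' always means
strictly later. The length of the $j$th run of the clock is $z_j$.

\section{Waiting time distributions in max-stable processes}

\subsection{Storm processes and the velocity model}
Let $\cN=\{\omega_j\}$ be a Poisson process of \emph{storms} with
$\sigma$-finite intensity $\nu$, and let
\[
Y(x,t)=\sup_j f(x,t;\omega_j)
\]
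for a measurable $f\ge0$. Write $f_i(t):=f(x_i,t;\omega)$ and
$S_i:=\{t\in\R:f_i(t)>y_i\}$. We call $Y$ a \emph{storm process} if
\begin{itemize}
\item[(A1)] $f_1$ and $f_2$ are right-continuous;
\item[(A2)] the image of $\nu$ under $\omega\mapsto(f_1,f_2)$, restricted to
nonzero pairs, is invariant under time shifts;
\item[(A3)] $0<\nu\{S_i\cap[0,1]\ne\emptyset\}<\infty$ for $i=1,2$.
\end{itemize}
It is \emph{max-stable} if the measure in (A2) is homogeneous of order $-1$.
It is \emph{transient} if $f_1(t)\vee f_2(t)\to0$ as $|t|\to\infty$ for
$\nu$-almost every storm. In particular, by \cite{GHV}, every simple max-stable
process that is stationary and continuous in time has, at any two sites, the
law of a storm process.

In the MSV process of \cite{JW}, the sites lie in $\R^d$. A storm
$\omega=(u,\xi,\sigma,\tau,v,\Lambda)$ has severity $u$, birthplace $\xi$,
birth time $\sigma$, lifetime $\tau$, velocity $v$ and positive definite shape
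matrix $\Lambda$, and
\begin{align*}
\nu(d\omega)&=\beta u^{-2}du\,d\xi\,d\sigma\,e_\delta(d\tau)\,\pi(dv\,d\Lambda),\\
f(x,t;\omega)&=u\,\varphi_\Lambda\big(x-\xi-(t-\sigma)v\big)
 \one{\sigma\le t<\sigma+\tau}.
\end{align*}
Here $\beta,\delta>0$, $e_\delta$ is the exponential law with rate $\delta$,
$\pi$ is a probability measure, and
$\varphi_\Lambda(\zeta)=|\Lambda|^{1/2}\varphi(\Lambda^{1/2}\zeta)$. The
\emph{kernel} $\varphi$ is a continuous probability density that is a
nonincreasing function of $|\zeta|$. Put
\[
w:=\Lambda^{1/2}v,\quad
c_\varphi:=\int_{\R^{d-1}}\varphi(0,\zeta)\,d\zeta,\quad
m:=c_\varphi\E_\pi|w|,\quad
a_i:=\frac{\beta}{\delta y_i},\quad
\lambda_i:=a_i(\delta+m),
\]
with $c_\varphi=\varphi(0)$ if $d=1$. We assume that the scaled mean speed $m$
is finite. The MSV process is then a transient max-stable storm process, and
\cite[Theorem 3.4]{JW} reads $p_i(t)=e^{-a_i-\lambda_it}$.

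\subsection{Main results}
For a single storm, let $T_i^s:=\inf\big(S_i\cap(s,\infty)\big)$ and
$T_i:=T_i^0$. Define
\[
\Gamma_{s,t}:=\{\omega:T_2^s\le s+t\},\qquad
G_t(s):=\nu\big(\{T_1\le s\}\setminus\Gamma_{s,t}\big).
\]
Our first theorem gives the law of $Z$ and the optimal bound for it in terms
of the law of $V_2$. The proofs of all results are in the Appendix.

\begin{theorem}[Exact law and sharp bound]\label{thm:main}
For every storm process and every $t\ge0$,
\begin{equation}\label{eq:law}
\P[Z>t]=p_2(t)\Big\{1-e^{-G_t(0)}+\int_{\{0<T_1<\infty\}}
 \one{\omega\notin\Gamma_{T_1,t}}\,e^{-G_t(T_1)}\,\nu(d\omega)\Big\},
\end{equation}
and
\begin{equation}\label{eq:bound}
\P[Z>t]\le p_2(t)\{1-\log p_2(t)\}.
\end{equation}
The bound is best possible. For each $p\in(0,1)$ and each kernel $\varphi$,
the supremum of $\P[Z>t]$ over MSV processes with kernel $\varphi$, sites,
thresholds and times $t$ with $p_2(t)=p$ equals $p(1-\log p)$.
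\end{theorem}

The right side of \eqref{eq:bound} involves neither $x_1$ nor $y_1$.
Sharpness shows that $Z$ need not be stochastically smaller than $V_2$. The
reason is that $x_1$ has no exceedance before $V_1$, which rules out some
storms that would otherwise be on their way to $x_2$. The next theorem shows
that, far enough in the tail, dependence always shortens the wait.

\begin{theorem}[Waiting times characterize independence]\label{thm:indep}
For a transient max-stable storm process, the limit
$\rho:=\lim_{t\to\infty}\P[Z>t]/p_2(t)$ exists and is at most $1$. For any
one pair of thresholds, the following are equivalent:
\begin{itemize}
\item[(a)] $Z(x_1,x_2)$ and $V(x_2)$ have the same law;
\item[(b)] $\rho=1$;
\item[(c)] $\{Y(x_1,s)\}_{s\le0}$ is independent of $\{Y(x_2,t)\}_{t\ge0}$.
\end{itemize}
If ${\rm d}$ is a metric, then
$\gamma_{\rm d}(x_1,x_2)=\gamma_{\rm d}(x_2,x_1)=0$ if and only if the series
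$Y(x_1,\cdot)$ and $Y(x_2,\cdot)$ are independent.
\end{theorem}

Transience cannot simply be dropped. Let $Y(x_i,t)=W\vee Y_i(t)$, where a unit
Fr\'echet variable $W$ and two transient max-stable series $Y_1,Y_2$ are
independent, and take $y_1=y_2$. Conditioning on $W$ shows that (a) holds,
while (c) fails.

\subsection{Results for the max-stable velocity process}
In the MSV model, \eqref{eq:law} reduces to averages over one storm, viewed
from the moment when it begins to exceed $y_1$ at $x_1$. Let $r(\theta)$ be
the radius of the possibly empty ball $\{\varphi>\theta\}$. Let
$\mathcal H_\theta$ be surface measure on its boundary (counting measure if
$d=1$), and let $\varepsilon_0$ be the unit mass at $0$. With $\theta$ ranging
over $(0,\varphi(0))$, the formula
\begin{equation}\label{eq:Q}
\Q:=\frac{\pi(dv\,d\Lambda)\,d\theta}{\delta+m}
\Big[\delta\one{|\zeta|<r(\theta)}d\zeta\,\varepsilon_0(d\tau_-)
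+\frac{(w'\zeta)_+}{|\zeta|}\mathcal H_\theta(d\zeta)\,e_\delta(d\tau_-)\Big]
e_\delta(d\tau_+)
\end{equation}
defines a probability measure. Its two terms describe storms that are born
over $x_1$ and storms that move onto it. The variables $\tau_-$ and $\tau_+$
are the age and the remaining lifetime. The storm exceeds the two thresholds
during the intervals
\begin{align*}
I_1&:=\{s\in[-\tau_-,\tau_+):|\zeta-sw|<r(\theta)\},\\
I_2&:=\{s\in[-\tau_-,\tau_+):
 |\zeta+\Lambda^{1/2}(x_2-x_1)-sw|<r(\theta y_2/y_1)\},
\end{align*}
each found by solving a quadratic inequality. Let $0,D$ be the endpoints of
$I_1$ and $A,B$ those of $I_2$, with $A=\infty$ and $B=-\infty$ if $I_2$ is
empty. Writing $|\cdot|$ also for length, set
\begin{align*}
\Psi(s,b,t)&:=\lambda_1\E_\Q\big|(0,s+D)\cap(A-t,B+b)\big|,\\
g(s,b,t)&:=\lambda_1\big(1-\Q[A\le t,\,B>-b]\big)
 \exp\{-a_1-\lambda_1s-\lambda_2b+\Psi(s,b,t)\}.
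\end{align*}

\begin{theorem}[Two-site waiting times for every kernel]\label{thm:msv}
For an MSV process and $t\ge0$,
\begin{align}
\P[Z>t]&=e^{-a_2-\lambda_2t}\Big\{1-e^{-a_1+\Psi(0,0,t)}
 +\int_0^\infty g(s,0,t)\,ds\Big\},\label{eq:Z}\\
\P[V_2-V_1>t]&=e^{-a_2-\lambda_2t}\Big\{1-e^{-a_1+\Psi(0,0,t)}
 +\int_0^\infty g(s,s,t)\,ds\Big\}.\label{eq:Zstar}
\end{align}
The sum of \eqref{eq:Zstar} and its counterpart with the indices $1,2$
exchanged is $\P[Z^*>t]$.
\end{theorem}

\begin{corollary}[Speed, distance and high thresholds]\label{cor:speed}
For an MSV process:
\begin{itemize}
\item[(i)] For all sites,
\begin{gather*}
\P[Z>t]\le(1+a_2+\lambda_2t)e^{-a_2-\lambda_2t},\qquad
\E Z\le(2+a_2)\E V_2,\\
\P[Z^*>t]\le p_1(t)+p_2(t)-p_1(t)p_2(t).
\end{gather*}
\item[(ii)] $\P[Z>t]\to p_2(t)$ as $|x_2-x_1|\to\infty$.
\item[(iii)] Along a sequence of models with $\beta,\delta,y_1,y_2$ fixed,
$Z\to0$ in probability uniformly in the sites if and only if $m\to\infty$. The
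same holds for $Z^*$.
\item[(iv)] If $y_1\to\infty$ with the model, the sites and $y_2/y_1$ fixed,
then $\P[\lambda_2Z>t]\to\Q[B\le0]\,e^{-t}$ for $t>0$, and
$\E Z/\E V_2\to\Q[B\le0]$.
\end{itemize}
\end{corollary}

In \cite{JW}, convergence to zero is obtained for Gaussian kernels, under a
site-dependent condition stronger than $m\to\infty$, and for at least one
ordering of the sites. Part (iii) removes all three restrictions. Part (iv)
supports the comparison of means when the threshold is high enough for the
model at hand. No quantile is high enough for all models, however, as the
following family shows. It also supplies the sharpness in
Theorem~\ref{thm:main}.

\begin{corollary}[Dependence can lengthen the mean wait]\label{cor:lag}
Fix a kernel and $\ell>0$. Let $\delta=a_1=a_2=1/n$, let $\pi$ be the unit
mass at $(v,I)$ with $c_\varphi|v|=n$, and let $x_2=x_1+\ell v$. As
$n\to\infty$, $p_2(t)\to e^{-t}$ and
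\[
\P[Z>t]\to(e^{-t}+te^{-\ell})\one{t<\ell}\quad(t\ne\ell),\qquad
\frac{\E Z}{\E V_2}\to1+\Big(\frac{\ell^2}{2}-1\Big)e^{-\ell}.
\]
\end{corollary}

Here nearly every storm that passes $x_1$ reaches $x_2$ a time $\ell$ later.
Even so, the limiting ratio of means is $1$ at $\ell=\sqrt2$ and exceeds
$1.17$ at $\ell=1+\sqrt3$. The suggestion in \cite[\S3]{JW} that dependence
shortens mean waiting times therefore does not hold in general.

The last result concerns the sequences of Section~\ref{sec:record}. One storm
can affect several of the $z_j$, and we make no assumption of independence.

\begin{theorem}[Uniform central limit theorem for one record]\label{thm:clt}
Let $Y$ be an MSV process, and let $(\eta_j)$ be either $(v_j)$ or $(z_j)$.
There are constants $\mu$ and $\varsigma>0$ such that, for every $J\ge1$, the
Kolmogorov and Wasserstein-1 distances between the law of
\[
\frac1{\varsigma\sqrt J}\sum_{j=1}^J(\eta_j-\mu)
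\]
and the standard normal law are at most $C/\sqrt J$. The constant $C$ depends
only on $\beta/(\delta\ul y)$ and $m/\delta$. In particular, it does not
depend on $x_1$, $x_2$ or $\bar y$.
\end{theorem}

If $\ul y$ is the median, then $\beta/(\delta\ul y)=\log2$, and $C$ is a
function of $m/\delta$ alone.

\section{Discussion}
For transient max-stable processes, the laws of $Z(x_1,x_2)$ and $Z(x_2,x_1)$
at one threshold decide whether two entire series are independent. This is an
argument for using a true metric in $\gamma_{\rm d}$. The difference of means
can mislead when the travel time between the sites is comparable to the time
between exceedances.

Theorem~\ref{thm:clt} treats each sample mean separately, with its long-run
mean and variance. These need not be the moments of $V_2$ or $Z$, and the two
sample means come from the same record. The theorem therefore does not by
itself calibrate a two-sample $t$ test. We also leave open the best constant
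in the bound on $\E Z/\E V_2$. As $a_2\to0$ it lies between $1.17$ and $2$.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Sharpness is proved in Appendix~\ref{app:lag}. Put $H_i(t):=\nu\{T_i\le t\}$.
By (A1), the infima $T_i^s$ can be taken over rational times, so they are
measurable. By (A2) and (A3), $H_i$ is finite and grows at most linearly, and
almost surely each bounded interval meets $S_i$ for only finitely many storms.
Hence $p_i=e^{-H_i}$, and on $\{V_1<\infty\}$ we have $Z>t$ exactly when
$\cN(\Gamma_{V_1,t})=0$. Also $\nu(\Gamma_{s,t})=H_2(t)$ for all $s$.

The function $H_1$ is continuous on $[0,\infty)$. Indeed, for $0<h<s$,
\[
\nu\{T_1=s\}\le\nu\{T_1^h=s\}=\nu\{T_1=s-h\},
\]
so an atom at $s>0$ would force uncountably many atoms. It follows that on
$\{0<V_1<\infty\}$ there is almost surely exactly one storm with $T_1=V_1$.

The event $\{V_1=0,Z>t\}$ says that $\Gamma_{0,t}$ contains no storm and
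$\{T_1=0\}\setminus\Gamma_{0,t}$ contains at least one. Its probability is
$p_2(t)(1-e^{-G_t(0)})$. For the remaining part we use the Mecke formula
\cite[Chapter 4]{LP}: for measurable $F\ge0$,
\[
\E\sum_jF(\omega_j,\cN\setminus\omega_j)=\int\E F(\omega,\cN)\,\nu(d\omega).
\]
Summing over the candidates for the storm that attains $V_1$ gives
\begin{equation}\label{eq:mecke}
\P[0<V_1<\infty,\,Z>t]=\int_{\{0<T_1<\infty\}}
\Big[\one{\omega\notin\Gamma_{s,t}}\,
e^{-\nu(\{T_1\le s\}\cup\Gamma_{s,t})}\Big]_{s=T_1(\omega)}\nu(d\omega).
\end{equation}
The union has measure $H_2(t)+G_t(s)$, which proves \eqref{eq:law}.

Now put $h:=H_2(t)$. Then $(H_1(s)-h)_+\le G_t(s)\le H_1(s)$. The upper
estimate gives
\[
1-e^{-G_t(0)}\le\int_0^{H_1(0)}e^{-x}dx\le\int_0^{H_1(0)}e^{-(x-h)_+}dx .
\]
By the lower estimate and the continuity of $H_1$, the integral in
\eqref{eq:law} is at most $\int_{H_1(0)}^\infty e^{-(x-h)_+}dx$. The expression
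in braces is therefore at most $\int_0^\infty e^{-(x-h)_+}dx=1+h$. This is
\eqref{eq:bound}.\qed

\section{Proof of Theorem \ref{thm:indep}}
Let $L:=\sup S_2$, with $\sup\emptyset=-\infty$. By transience, $L<\infty$ for
almost every storm. As $t\to\infty$, $\Gamma_{s,t}$ increases to $\{L>s\}$,
so $G_t(s)$ decreases to
\[
G(s):=\nu\{T_1\le s,\ L\le s\}.
\]
By transience, (A2) and (A3), there is an $n$ such that the set
$\{S_1\ne\emptyset,\ S_1\cup S_2\subset(0,n)\}$ has measure $c>0$. Its shifts
by multiples of $n$ are disjoint, so $G(kn)\ge kc$. Since $H_1$ grows at most
linearly, $\int e^{-G}dH_1<\infty$. Also $H_1(\infty)=\infty$.

Dominated convergence in \eqref{eq:law} now shows that $\rho$ exists and
\[
\rho=1-e^{-G(0)}+\int_{(0,\infty)}e^{-G}dK,\qquad
K(s):=\nu\{L\le T_1\le s\}.
\]
The function $K$ is continuous because $H_1$ is. The difference
$G(s)-K(s)=\nu\{T_1<L\le s\}$ is nondecreasing and vanishes at $0$. Hence
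\begin{equation}\label{eq:defect}
1-\rho=e^{-K(\infty)}+\int_{(0,\infty)}\big(e^{-K}-e^{-G}\big)dK\ \ge0 .
\end{equation}

Clearly (a) implies (b). Assume (b). By \eqref{eq:defect}, $K(\infty)=\infty$
and $G=K$ almost everywhere for $dK$. So $G(s)=K(s)$ for arbitrarily large $s$,
and
\begin{equation}\label{eq:null}
\nu\{T_1<L\}=0.
\end{equation}
Taking a union over integer shifts, the set of storms with $f_1(s)>y_1$ and
$f_2(t)>y_2$ for some $s<t$ is null. By homogeneity it stays null when both
thresholds are divided by any positive integer. Using (A1) for the case $s=t$,
we conclude that almost every storm satisfies
\begin{equation}\label{eq:disjoint}
f_1(s)f_2(t)=0\quad\text{for all }s\le t.
\end{equation}
The two families in (c) are thus determined by the restrictions of $\cN$ to
disjoint sets, and (c) follows.

Assume (c). For $s<t$, stationarity shows that $Y(x_1,s)$ and $Y(x_2,t)$ are
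independent. On the other hand,
\[
\P[Y(x_1,s)\le y_1,\,Y(x_2,t)\le y_2]
=\P[Y(x_1,s)\le y_1]\,\P[Y(x_2,t)\le y_2]\,e^{\nu\{s\in S_1,\,t\in S_2\}}.
\]
So $\nu\{s\in S_1,t\in S_2\}=0$. A union over rational $s<t$, together with
(A1), gives \eqref{eq:null}. Then $G_t=H_1$, and the indicator in
\eqref{eq:law} equals $1$ almost everywhere. The expression in braces is
$1-e^{-H_1(\infty)}=1$, which is (a).

If (a) holds for both orderings, then \eqref{eq:disjoint} and its mirror image
show that almost every storm has $f_1\equiv0$ or $f_2\equiv0$. The two series
are then independent. The converse follows from (c)$\Rightarrow$(a).\qed

\section{Proof of Theorem \ref{thm:msv} and Corollary \ref{cor:speed}}

\begin{lemma}\label{lem:onset}
Index the storms with $S_1\ne\emptyset$ by their onset time $o:=\inf S_1$.
They form a Poisson process of rate $\lambda_1$ with independent marks of law
$\Q$, and $S_i=o+I_i$. Moreover, $\lambda_1\E_\Q D=a_1$ and
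$H_1(t)=a_1+\lambda_1t$.
\end{lemma}
\begin{proof}
Change variables to $\theta=y_1/(u|\Lambda|^{1/2})$ and
$\zeta_0=\Lambda^{1/2}(x_1-\xi)$. Then
\[
\nu(d\omega)=a_1\delta\,d\theta\,d\zeta_0\,d\sigma\,e_\delta(d\tau)\,
\pi(dv\,d\Lambda).
\]
During the life of the storm, $t\in S_1$ if and only if
$|\zeta_0-(t-\sigma)w|<r(\theta)$. For $S_2$, add $\Lambda^{1/2}(x_2-x_1)$ to
$\zeta_0$ and replace $\theta$ by $\theta y_2/y_1$.

Up to a null set, $S_1$ is nonempty in two cases. In the first,
$|\zeta_0|<r(\theta)$. Then $o=\sigma$, and we put $\zeta=\zeta_0$, $\tau_-=0$,
$\tau_+=\tau$. In the second, $\zeta_0$ has a unique representation
$\zeta+\tau_-w$ with $|\zeta|=r(\theta)$, $w'\zeta>0$ and $0<\tau_-<\tau$. Then
$o=\sigma+\tau_-$, and we put $\tau_+=\tau-\tau_-$. In this case
\[
d\zeta_0=\frac{w'\zeta}{|\zeta|}\mathcal H_\theta(d\zeta)\,d\tau_-,\qquad
\delta\,d\tau_-\,e_\delta(d\tau)=e_\delta(d\tau_-)\,e_\delta(d\tau_+).
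\]
Adding the two cases, the intensity is $\lambda_1\,do\otimes\Q$.

The volume of the ball of radius $r(\theta)$ integrates over $\theta$ to
$\int\varphi=1$. The surface integral of $(w'\zeta)_+/|\zeta|$ is $|w|$ times
the volume of a central hyperplane section of that ball, and integrates over
$\theta$ to $c_\varphi|w|$. So $\Q$ has mass one. Finally,
\[
\lambda_1\E_\Q D=\nu\{0\in S_1\}
=a_1\delta\int_{-\infty}^0e^{\delta\sigma}d\sigma=a_1,
\]
and $T_1\le t$ if and only if $-D<o\le t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:msv}]
By symmetry, $H_2(t)=a_2+\lambda_2t$. For $b\ge0$, a storm with onset $o$
lies in $\Gamma_{s-b,b+t}$ exactly when $A-t\le s-o<B+b$. It has $T_1\le s$
exactly when $0\le s-o<s+D$. Integrating over $o$ gives
\begin{equation}\label{eq:Psi}
\Psi(s,b,t)=\nu\big(\{T_1\le s\}\cap\Gamma_{s-b,b+t}\big)
\le a_2+\lambda_2(b+t).
\end{equation}
A storm with $o=s$ lies in $\Gamma_{s-b,b+t}$ with probability
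$\Q[A\le t,B>-b]$. With $b=0$ we get $G_t(s)=a_1+\lambda_1s-\Psi(s,0,t)$, and
\eqref{eq:law} becomes \eqref{eq:Z}.

On $\{V_1=s\}$, we have $V_2-V_1>t$ exactly when $\cN(\Gamma_{0,s+t})=0$. The
argument leading to \eqref{eq:mecke} applies with $\Gamma_{0,s+t}$ in place of
$\Gamma_{s,t}$. This is the case $b=s$, and it gives \eqref{eq:Zstar}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:speed}]
(i) The first bound is \eqref{eq:bound}, and the second is its integral. The
third follows from $Z^*\le V_1\vee V_2$ and
$\P[V_1\wedge V_2>t]=e^{-\nu\{T_1\wedge T_2\le t\}}\ge p_1(t)p_2(t)$.

(ii) For each fixed mark, $I_2$ is empty once $|x_2-x_1|$ is large. Hence
$\Q[A\le t]\to0$, and $\Psi\to0$ because $D$ is integrable. The bound in
\eqref{eq:Psi} allows dominated convergence in \eqref{eq:Z}.

(iii) Sufficiency follows from (i). Letting $|x_2-x_1|\to\infty$ in
\eqref{eq:Z} and \eqref{eq:Zstar} shows that the suprema of $\P[Z>t]$ and
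$\P[Z^*>t]$ over the sites are at least $(1-e^{-a_1})p_2(t)$. This gives
necessity.

(iv) The law of $(D,A,B)$ stays fixed, while $a_i,\lambda_i\to0$. Since
$B\le\tau_+$, we have $0\le\Psi(s,0,t)\le\lambda_1/\delta$. Also
$\Q[A\le t/\lambda_2,B>0]\to\Q[B>0]$. Now use \eqref{eq:Z}. The means converge
by (i) and dominated convergence.
\end{proof}

\section{Proof of Corollary \ref{cor:lag} and of sharpness}\label{app:lag}
Here $\lambda_1=\lambda_2=1+n^{-2}$ and $\E_\Q D\to0$. The second term of
\eqref{eq:Q} has mass $m/(\delta+m)\to1$, and the conditional law of $\theta$
under it does not depend on $n$. Under that term,
$\{s:|\zeta-sw|<r(\theta)\}=(0,D')$ with $0<D'\le2r(\theta)/|v|$. If moreover
$\tau_+>\ell+D'$, then $I_2=(\ell,\ell+D')$. As $\tau_+\to\infty$ in
probability, $(D,A,B)\to(0,\ell,\ell)$ in probability. Therefore
\[
\Psi(s,0,t)\to|(0,s)\cap(\ell-t,\ell)|,\qquad
\Q[A\le t,B>0]\to\one{t>\ell}\quad(t\ne\ell).
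\]
By \eqref{eq:Psi} we may pass to the limit in \eqref{eq:Z}. The limit is $0$
for $t>\ell$. For $t<\ell$ it is
\[
e^{-t}\Big\{\int_0^{\ell-t}e^{-s}ds+te^{t-\ell}
+\int_\ell^\infty e^{t-s}ds\Big\}=e^{-t}+te^{-\ell}.
\]
Corollary~\ref{cor:speed}(i) allows integration over $t$, which gives the limit
of the means.

For sharpness, let $t_0=-\log p$ and $\ell>t_0$. For large $n$, the solution
$t_n$ of $p_2(t_n)=p$ lies in $(0,t_0)$. Thus
$\P[Z>t_n]\ge\P[Z>t_0]\to p+t_0e^{-\ell}$. As $\ell\downarrow t_0$, this tends
to $p(1-\log p)$.\qed

\section{Proof of Theorem \ref{thm:clt}}

\subsection{A lemma on sequences made of independent blocks}
The following variant of the theorems in \cite{Bol,GP} assumes more moments
than they do. We include a proof because we need both metrics and control of
the constant. Notation in this subsection is local to it.

\begin{lemma}\label{lem:blocks}
Let $(\eta_j)_{j\ge1}$ be the concatenation of independent finite blocks
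numbered $0,1,2,\dots$, where blocks $1,2,\dots$ are identically distributed
and nonempty. Let $N_k$ be the length of block $k$, $X_k$ the sum of its terms,
and $M_k$ the sum of $1+|\eta_j|$ over its terms. Suppose that, for some
$\gamma>0$,
\[
\E e^{\gamma M_k}\le1/\gamma\ \ (k=0,1),\qquad
\P[N_1=1]\ge\gamma,\qquad \var(X_1\mid N_1=1)\ge\gamma .
\]
Then the two bounds of Theorem~\ref{thm:clt} hold with $\mu=\E X_1/\E N_1$,
$\varsigma^2=\E(X_1-\mu N_1)^2/\E N_1$ and $C=C(\gamma)$.
\end{lemma}

\begin{proof}
Positive constants $c,C$ depend only on $\gamma$ and may change from line to
line. Since $|\mu|\le C$, we may subtract $\mu$ from every term and assume
$\mu=0$. The hypotheses give $c\le\varsigma\le C$. Let
$S=\eta_1+\dots+\eta_J$. As $\E|S|\le CJ$, we may assume that $J$ is large.

For small complex $\zeta$ and $\psi$,
\[
\E e^{\zeta X_1-\psi N_1}-1=(\varsigma^2\zeta^2/2-\psi)\E N_1
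+O(|\zeta|^3+|\zeta\psi|+|\psi|^2).
\]
By Rouch\'e's theorem, for each $|\zeta|\le c$ the left side has a zero
$\psi=\varsigma^2\zeta^2/2+O(|\zeta|^3)$. With this $\psi$, Wald's product
$\Pi_k=\exp\sum_{l=0}^k(\zeta X_l-\psi N_l)$ is a martingale. The stopping time
$n=\min\{k:N_0+\dots+N_k\ge J\}$ is at most $J$, so
$\E\Pi_n=\E\Pi_0=1+O(|\zeta|)$. With $S'=\sum_{k<n}X_k$, this gives
\begin{equation}\label{eq:wald}
\E e^{\zeta S}-e^{J\psi}\E\Pi_0=\E[e^{\zeta S'}\Xi],\qquad
\Xi:=e^{\zeta(S-S')}-e^{\zeta X_n-\psi(N_0+\dots+N_n-J)} .
\end{equation}
Note that $|\Xi|\le C|\zeta|M_ne^{C|\zeta|M_n}$.

Write $\zeta=\alpha+i\theta$, and suppose also that
$|\alpha|\le1/(\varsigma\sqrt J)$. The cumulant generating function of $X_1$
given $N_1=1$ is analytic in $|\zeta|\le c$, and its second derivative has
real part at least $c$ there. Taylor expansion about $\alpha$ gives
\[
\big|\E[e^{\zeta X_1}\mid N_1=1]\big|\le
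e^{-c\theta^2}\E[e^{\alpha X_1}\mid N_1=1].
\]
Given all the lengths $N_k$, the blocks are independent, $n$ is fixed, and
$\Xi$ depends only on block $n$. Hence, with $U=\#\{1\le k<n:N_k=1\}$,
\[
|\E[e^{\zeta S'}\Xi]|\le\E\big[e^{\alpha S'}e^{-c\theta^2U}|\Xi|\big]
\le\|e^{\alpha S'}\|_3\,\|e^{-c\theta^2U}\|_3\,\|\Xi\|_3 .
\]
We bound the three factors.
\begin{itemize}
\item Doob's $L^2$ inequality gives
$\E e^{3\alpha S'}\le1+4\E e^{3\alpha X_0}(\E e^{3\alpha X_1})^J\le C$.
\item Chernoff's bound for $N_0+\dots+N_{\lfloor cJ\rfloor}$ gives
$\P[n\le cJ]\le Ce^{-cJ}$. The binomial lower tail then gives
$\P[U\le cJ]\le Ce^{-cJ}$ for a smaller $c$. So the second factor is at most
$Ce^{-cJ\theta^2}$.
\item The partial sums of the $N_k$ visit each integer at most once. Thus, for
$F\ge0$,
\[
\E F(M_n)\le\E F(M_0)+\sum_{l=0}^{J-1}\E[F(M_1);N_1\ge J-l]
\le\E F(M_0)+\E[N_1F(M_1)].
\]
It follows that $\|\Xi\|_3\le C|\zeta|$.
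\end{itemize}
Inserting these bounds and the expansion of $\psi$ in \eqref{eq:wald}, we get
\[
\big|\E e^{\zeta S}-e^{J\varsigma^2\zeta^2/2}\big|
\le C(|\zeta|+J|\zeta|^3)e^{-cJ\theta^2}.
\]
The analytic function $h(t)=(\E e^{itS/(\varsigma\sqrt J)}-e^{-t^2/2})/t$ is
therefore bounded by $CJ^{-1/2}e^{-c(\Re t)^2}$ for $|\Im t|\le1$ and
$|\Re t|\le c\sqrt J$. By Cauchy's estimate, $h'$ obeys the same bound on a
real interval $[-T,T]$ with $T=c\sqrt J$.

Esseen's smoothing inequality \cite[\S XVI.3]{Feller} bounds the Kolmogorov
distance by $\int_{-T}^T|h|+C/T\le C/\sqrt J$. For the Wasserstein distance,
fix an integrable random variable whose characteristic function $\phi$ is
smooth and supported in $[-1,1]$. Add an independent copy of it, divided by
$T$, to each of the two variables. This changes the distance by at most $C/T$.
The new distance is $\|\Delta\|_1$, where the difference $\Delta$ of the
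distribution functions has Fourier transform
$\widehat\Delta(t)=ih(t)\phi(t/T)$. By the Cauchy--Schwarz inequality and
Plancherel's theorem,
$\|\Delta\|_1\le\|\widehat\Delta\|_2+\|\widehat\Delta'\|_2\le C/\sqrt J$.
\end{proof}

\subsection{The sequence $(v_j)$}
Rescale time so that $\delta=1$, and put
\[
a:=\beta/\ul y,\qquad \lambda:=a(1+m),\qquad \epsilon:=\ul y/\bar y\in(0,1).
\]
From now on $c,C>0$ depend only on $a$ and $m$. Let
$k_i:=\sup_{0\le s<\tau}\varphi_\Lambda(x_i-\xi-sv)$, so that $uk_i$ is the
peak of a storm at $x_i$. In the coordinate $\Lambda^{1/2}(x_i-\xi)$, each
upper level set of $k_i$ is a ball swept along a segment of length $|w|\tau$.
Integrating the volumes of these sets gives
\begin{equation}\label{eq:sweep}
\int k_i\,d\xi=1+c_\varphi|w|\tau .
\end{equation}
So storms that reach $\bar y$ at $x_2$ occur at rate $\epsilon\lambda$, and
their lifetimes have density proportional to $(1+m\tau)e^{-\tau}$, with mean
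at most $2$.

Index the storms that exceed $\ul y$ at $x_2$ by their onset at that level, as
in Lemma~\ref{lem:onset}. Each $\ul s_j(x_2)$ is a stopping time for this
marked Poisson process, and $v_1,\dots,v_{j-1}$ are known by that time. It is
either $0$ or the end of an exceedance interval, so almost surely it is not an
onset. Each storm exceeds $\ul y$ on a single interval. Storms with earlier
onset therefore never exceed $\ul y$ again. By the strong Markov property, the
$v_j$ are independent and identically distributed, with
\[
\P[v_1>t]=\exp\{-\epsilon\lambda\,\E(t-\Delta)_+\}.
\]
Here $\Delta\le\tau$ is the time that a storm reaching $\bar y$ takes to rise
from $\ul y$ to $\bar y$. The density of $\epsilon\lambda v_1$ is at most $1$,
so its variance is at least $1/12$. Since $\E(t-\Delta)_+\ge t-2$, its third
moment is at most $C$. For independent and identically distributed summands,
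both distances are at most an absolute constant times $J^{-1/2}$ times the
standardized third absolute moment \cite[Chapters 3 and 4]{CGS}. This proves
the theorem for $(v_j)$.

\subsection{The sequence $(z_j)$}
We verify the hypotheses of Lemma~\ref{lem:blocks} for $\eta_j=\epsilon z_j$.

\paragraph{Relevant and large storms.}
Put $U:=u(k_1\vee k_2)/\ul y$. Call a storm \emph{relevant} if $U>1$ and
\emph{large} if $U>1/\epsilon$. Only relevant storms affect the events at
$x_1$ and $x_2$. Almost surely each event is caused by a large storm. A storm
causes at most one event per site, because its upper level sets in time are
intervals.

We have $u^{-2}du=\ul y^{-1}(k_1\vee k_2)U^{-2}dU$. By \eqref{eq:sweep},
relevant storms are born at a rate $\kappa\in[\lambda,2\lambda]$, and their
lifetime density is at most $2(1+\tau)e^{-\tau}$. Each is large with
probability $\epsilon$, independently of the others and of all birth times and
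lifetimes.

\paragraph{Cycles.}
Call a time \emph{idle} if no relevant storm is alive, and \emph{busy}
otherwise. After the first idle time in $[0,\infty)$, the record splits into
independent and identically distributed \emph{cycles}. Each consists of an
exponential idle period of rate $\kappa$ followed by an independent busy
period. Let $L$ be the length of a cycle and $K$ its number of relevant storms.
Let $L_0,K_0$ be the same quantities for the initial stretch, including the
storms alive at time $0$. We claim that
\begin{equation}\label{eq:cycle}
\E e^{c(L+K)}\le C,\qquad \E e^{c(L_0+K_0)}\le C .
\end{equation}

Let $R(t)$ be the largest remaining lifetime of a relevant storm alive at $t$,
or $0$ if there is none. Then $\P[R(0)=0]=e^{-\kappa\E\tau}\ge c$ and
$\P[R(0)>s]\le\kappa\E(\tau-s)_+\le Ce^{-s/2}$. So, for small enough $c$,
\[
\E[e^{cR(0)};R(0)>0]\le1-c .
\]
Let $t_0$ be $0$ or the start of the busy period of a cycle, and put
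$t_{k+1}=t_k+R(t_k)$. Only storms born in $(t_k,t_{k+1}]$ contribute to
$R(t_{k+1})$. Given the storms born up to $t_k$, it is therefore stochastically
smaller than the unconditional $R(0)$. Hence $t_k$ reaches the next idle time
$t_\infty$ in finitely many steps, and
\[
\E e^{c(t_\infty-t_0)}\le\E e^{cR(t_0)}\sum_{k\ge0}(1-c)^k\le C .
\]
The number of births in $(t_0,t_\infty]$ exceeds $n$ only if
$t_\infty-t_0>n/(2\kappa)$ or a Poisson variable of mean $n/2$ exceeds $n$. The
number of storms alive at $0$ is Poisson with mean at most $C$. This proves
\eqref{eq:cycle}.

\paragraph{Rounds.}
Call a cycle large if it contains a large storm. Given $(L,K)$, this has
probability $1-(1-\epsilon)^K\in[\epsilon,\epsilon K]$. Its unconditional
probability $q$ thus lies in $[\epsilon,C\epsilon]$. Group the cycles into
\emph{rounds}, each ending with its first large cycle. The rounds are
independent and identically distributed. Let the weight $W$ of a round be
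$\epsilon$ times its length, plus the number of relevant storms in its last
cycle. Since $e^{c\epsilon L}-1\le\epsilon(e^{cL}-1)$, summing a geometric
series gives, for small $c$,
\begin{equation}\label{eq:round}
\E e^{cW}=\frac{\E[e^{c(\epsilon L+K)};\text{large}]}
 {1-\E[e^{c\epsilon L};\text{not large}]}
\le\frac{\epsilon\,\E[Ke^{c(L+K)}]}{\epsilon-\epsilon\,\E[e^{cL}-1]}\le C .
\end{equation}
At idle times $Y\le\ul y$ at both sites. The events in a round therefore
depend only on that round.

\paragraph{Starting and stopping the clock.}
Consider cycles whose busy period consists of one large storm. Classify them
by the events produced: at $x_1$ only, at $x_2$ only, at $x_1$ and then $x_2$,
at $x_2$ and then $x_1$, or at both at once. Let $q_1,q_2,q_{12},q_{21},q_=$ be
the probabilities of these five types. Each is the integral of
\[
\kappa^{-1}e^{-\kappa\tau}\,\beta u^{-2}du\,d\xi\,e^{-\tau}d\tau\,
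\pi(dv\,d\Lambda)
\]
over the corresponding set of storms. This measure is invariant under
translations of $\xi$, so it gives equal mass to the storms that reach $\bar y$
at $x_1$ and to those that reach it at $x_2$. Hence $q_1=q_2$. The storms that
are above $\bar y$ at a given site at birth have mass
$a\epsilon/\{\kappa(1+\kappa)\}\ge c\epsilon$, and they cause no earlier event
at the other site. Applying this at $x_2$ and then at $x_1$, and using
$q_1=q_2$, we obtain
\[
q_1+q_{21}+q_=\ge c\epsilon,\qquad q_2+q_{12}+q_=\ge c\epsilon .
\]

Call a round \emph{starting} if its last cycle has a type in the first sum, and
\emph{stopping} if it has a type in the second. As $q\le C\epsilon$, each
property has probability at least $c$. If the clock is off, a starting round
leaves it on and completes no $z_j$. If the clock is on, a stopping round
leaves it off and completes exactly one.

\paragraph{Blocks.}
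End block $0$ at the first end of a round at which the clock is off. End each
later block at the next end of a round at which the clock is off and at least
one new $z_j$ has been completed. This divides $(\epsilon z_j)$ into
independent blocks, and blocks $1,2,\dots$ are nonempty and identically
distributed.

Whatever the state of the clock, the current block ends within the next two
rounds with probability at least $c$. The number $n$ of rounds in a block thus
satisfies $\P[n=l]\le Ce^{-cl}$. The variable $M_1$ of Lemma~\ref{lem:blocks}
is at most the total weight of these rounds. For $M_0$ we add $L_0+K_0$. By the
Cauchy--Schwarz inequality and \eqref{eq:round},
\[
\E e^{\gamma M_1}\le\sum_l\P[n=l]^{1/2}\big(\E e^{2\gamma W}\big)^{l/2}\le C
\]
for a small $\gamma=\gamma(a,m)$. By \eqref{eq:cycle}, the same holds for
$M_0$.

Finally, let $\mathcal E$ be the event that the first round of block $1$ is
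starting and the following round is stopping. Then $\P[\mathcal E]\ge c$, and
$N_1=1$ on $\mathcal E$. Let $\Theta$ be the time from the beginning of the
second round to the beginning of its last busy period. It is independent of the
first round and of that busy period, and these two determine $\mathcal E$. On
$\mathcal E$ they also determine $X_1-\epsilon\Theta$.

The number of cycles in the second round is geometric with mean $1/q$. Given
that this number is $l$, the variance of $\Theta$ is at least $l/\kappa^2$, and
its mean is affine in $l$ with slope at least $1/\kappa$. Hence
\[
\var\Theta\ge\frac1{q\kappa^2}+\frac{1-q}{q^2\kappa^2}=\frac1{q^2\kappa^2},
\qquad
\var(X_1\mid N_1=1)\ge\P[\mathcal E]\,\epsilon^2\var\Theta\ge c .
\]
Lemma~\ref{lem:blocks} now applies with $\gamma=\gamma(a,m)$. The factor
$\epsilon$ cancels on standardizing, and the proof is complete.\qed

\end{document}
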